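# A Finite Program with Fading Memory Can Force Zipf's Law for Factual Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dębowski showed that no finite-state process over a finite alphabet is perigraphic: none describes the bits of an algorithmically random sequence, called facts, at a power-law rate. We determine how far this refutation extends to predictors with unbounded but fading memory. Consider a next-symbol predictor over a finite alphabet that depends computably and Hölder continuously on finitely many real parameters, and that changes by $O(n^{-a})$ when the context is altered beyond its last $n$ symbols. Under its stationary laws, $n$ symbols describe $O(n^{1-a}+\log n)$ facts in expectation, and $O(n^{1-2a}+\log n)$ facts if the probabilities are bounded away from zero. Our main result is that both exponents are attained without any real parameters. For each rational $a\in(0,1/2)$, we construct a strictly positive ternary predictor, computable to accuracy $1/n$ in time polynomial in $n$, such that *every* one of its ergodic stationary laws describes $\Theta(n^{1-2a})$ facts. If zero probabilities are allowed, then for each rational $a\in(0,1)$ we attain $n^{1-a}$ up to a factor $\log^5 n$. These predictors have no computable stationary law. Started from a blank context, they almost surely write a text whose limiting frequencies form a perigraphic process, and its facts are the bits of Chaitin's $\Omega$.

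**Keywords:** perigraphic processes; Hilberg's hypothesis; algorithmic randomness; $g$-measures; statistical language modeling

## 1. Introduction

This article asks which finitely described language models are refuted by a power-law accumulation of factual knowledge. For models with fading memory, we give a sharp answer in terms of the rate of fading. We first recall the background (Section 1.1) and then describe the results (Section 1.2).

### 1.1. Research Context

A stationary process is perigraphic if a computable function reads a power-law number of initial bits of a fixed algorithmically random sequence from its samples [1,2]. Dębowski [1] proved that finite-state processes over a finite alphabet are never perigraphic, even if their probabilities are uncomputable. He related this result to the suggestion that language may have no finite theory. Subsequent work connects the same power laws with neural scaling [3].

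In the ergodic Santa Fe and Oracle processes of [1], the facts are supplied as an infinite table of parameters. A model with a long context has another place to keep facts, namely the text itself. For instance, a predictor for the Santa Fe process can copy each fact from its previous mention. That predictor, however, is sensitive to arbitrarily remote symbols. It also does not force any facts, since it is equally consistent with a table of zeros. Can a finite rule force a power-law number of incompressible facts while the influence of remote context fades uniformly?

Rules with fading memory are known in probability as chains with complete connections or $g$-functions [4,5]. A strictly positive rule has a unique stationary law if its variations are square summable [6]. Bramson and Kalikow [7] showed that uniqueness can fail in general. Berger, Hoffman, and Sidoravicius [8] showed that it can fail with variations in $\ell^p$ for any $p>2$. Their example passes one bit down a hierarchy of time scales and has exactly two ergodic laws [9]. It is the closest precedent of our construction, which borrows both the hierarchy and the use of auxiliary fair bits.

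Finite rules are also known to force uncomputable behavior in other settings. Examples include computable dynamical systems without computable invariant measures or equilibrium states [10,11], tile sets with only complex tilings [12], and cellular automata with uncomputable limit measures [13]. The use of effectively closed sets without computable points comes from this tradition. Hierarchical error correction as a means of preserving information in a noisy medium is due to Gács [14].

### 1.2. Aims and Organization of the Article

Suppose that a predictor is finitely parametrized, in the sense of Section 2, and that its variations are $O(n^{-a})$. For rational $a>0$ and a ternary alphabet, we show that the largest possible exponent of the number of facts is

$$\max\{0,1-2a\}\ \text{ for strictly positive predictors},\qquad \max\{0,1-a\}\ \text{ for general predictors}.$$

The upper bounds follow from a short coding argument. The main contribution is the construction attaining them, which we call a relay kernel. Its ergodic laws are indexed exactly by a prescribed nonempty effectively closed set of binary sequences, and the index can be read from a sample at a rate with the optimal exponent. If the set contains only random sequences, every ergodic law is perigraphic. We know of no earlier example of a computable, continuous, strictly positive predictor with this property, or even of one without a computable stationary law.

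The principal difficulty is to control *all* stationary laws. The absence of unwanted laws has to follow from stationarity alone, although the hierarchy has no top level at which an induction could start.

Section 2 introduces the classes of predictors, and Section 3 gives the upper bounds. Section 4 defines relay kernels, and Section 5 classifies their laws. Section 6 states the main result. Sections 7 and 8 contain the discussion and conclusions. Proofs are collected in Appendix A.

## 2. Some Classes of Kernels

Let $\mathbb X$ be a finite alphabet containing a symbol $0$, called the blank. We write $x_j^k=x_j\dots x_k$ and use $\log$ for the binary logarithm.

A **kernel** $p$ assigns a distribution $p(\cdot|x_{-\infty}^{-1})$ on $\mathbb X$ to every infinite past. It is **positive** if its values are bounded away from zero. Its **variations** are

$$\operatorname{var}_n:=\sup\left\{\left|p(x|y_{-\infty}^{-1})-p(x|\tilde y_{-\infty}^{-1})\right|: x\in\mathbb X,\ y_{-n}^{-1}=\tilde y_{-n}^{-1}\right\}.$$

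The kernel is continuous if and only if $\operatorname{var}_n\to0$.

A stationary process $(X_t)_{t\in\mathbb Z}$, or its law, is **compatible** with $p$ if

$$P(X_t=x|X_{-\infty}^{t-1})=p(x|X_{-\infty}^{t-1})\quad\text{almost surely}.\tag{1}$$

Every continuous kernel has a compatible process. The **blank-start process** is the generally nonstationary process with $X_t=0$ for $t\le0$ that obeys (1) for $t\ge1$.

A kernel is **finitely parametrized** if it belongs to a family $(p_\theta)$, indexed by a finite-dimensional unit cube, with the following two properties:

- We have $\sup|p_\theta-p_{\theta'}|\le C|\theta-\theta'|^\gamma$ for some $C,\gamma>0$.
- Given a rational $\theta$, a string $w$, and a number $n$, an algorithm computes $p_\theta(\cdot|\dots00w)$ to accuracy $1/n$.

The actual parameter may be uncomputable, as in [1].

A kernel is **efficient** if an algorithm with access to the symbols of the past computes it to accuracy $1/n$ in time polynomial in $n$. An efficient kernel is finitely parametrized, with no real parameters.

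## 3. Hilberg Exponents under Fading Memory

We use the terminology of [1]. The **Hilberg exponent** of a sequence is

$$\operatorname*{hilb}_{n\to\infty}s(n):=\limsup_{n\to\infty}\frac{\log\max\{1,s(n)\}}{\log n}.$$

Let $K$ be the prefix Kolmogorov complexity, and let $J(u;w):=K(u)+K(w)-K(u,w)$ be the algorithmic mutual information [15]. For a stationary process with entropy rate $h=H(X_0|X_{-\infty}^{-1})$, put

$$\beta_K:=\operatorname*{hilb}_{n\to\infty}\,[\mathbf E K(X_1^n)-nh],\qquad \gamma_K:=\operatorname*{hilb}_{n\to\infty}J(X_{-n+1}^0;X_1^n).$$

It is known that $\gamma_K\le\beta_K$ almost surely; see [16] and [1] (Equation (25)). The **Hilberg condition** requires that $\gamma_K>0$ almost surely.

A binary sequence $z$ is **algorithmically random** if $K(z_1^k)\ge k-c$ for some $c$ and all $k$. A **knowledge extractor** is a computable function $g:\mathbb N\times\mathbb X^*\to\{0,1,2\}$. The number of facts in a sample is measured by

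$$U_n^{g,z}:=\min\{k\ge1:g(k,X_1^n)\ne z_k\},\qquad \beta^+:=\sup_{g,z}\operatorname*{hilb}_{n\to\infty}\mathbf E U_n^{g,z},$$

where the supremum runs over extractors and algorithmically random sequences. The process is **perigraphic** if $\beta^+>0$.

**Theorem 1.** *Let $p$ be a finitely parametrized kernel with $\operatorname{var}_n=O(n^{-a})$, where $a>0$. Put $\beta:=1-2a$ if $p$ is positive and $\beta:=1-a$ otherwise. For every compatible process, every extractor $g$, and every algorithmically random $z$,*

$$\mathbf E K(X_1^n)-nh=O(n^\beta+\log n),\qquad \mathbf E U_n^{g,z}=O(n^\beta+\log n).$$

*In particular, $\beta^+$ and $\beta_K$ are at most $\max\{0,\beta\}$.*

Thus the refutation of [1] extends to finitely parametrized kernels with $a\ge1$, and to positive ones with $a\ge1/2$. The ingredients of Theorem 1 are standard, and squared variations appear for the same reason as in [6]. The theorem complements the finite-state result without containing it, since a finite-state process need not have a continuous kernel.

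## 4. Relay Kernels

A relay kernel consists of levels that operate on geometrically increasing time scales. Each level holds a message and writes it faintly into the text, using an error-correcting code. It obtains this message by reading what the next higher level has written and keeping a prefix. Higher levels check their messages against longer lists of forbidden prefixes.

We use the following consequence of Justesen's construction [17], where the required lengths are obtained by padding. There is a power of two $\kappa\le1/4$ such that, for every sufficiently large power of two $N$, there is a code $\{0,1\}^{\kappa N}\to\{-1,1\}^N$ whose codewords differ in more than $2\kappa N$ positions. Encoding and correction of up to $\kappa N$ errors take time polynomial in $N$.

There are two variants of the kernel. In both, $a$ is rational.

| | Positive relay | Sparse relay |
|---|---|---|
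| Range of $a$ | $(0,1/2)$ | $(0,1)$ |
| Exponent $\beta$ | $1-2a$ | $1-a$ |
| Code length $N_\ell$ | $2^{-13}\kappa^2R^{-1}n_\ell^\beta$ | largest power of two $\le n_\ell^\beta/\ell^5$ |
| Label of level $\ell$ | the bit $\ell\bmod2$ | prefix-free Elias code of $\ell$, of length $2\lfloor\log\ell\rfloor+1$ |

Here $R$ is a power of two such that $R^a$ is a power of two, $R^a\ge1+6/\kappa$, and $R^\beta\ge4$. In particular, $R\ge32$. The time scale, amplitude, and message length of level $\ell$ are

$$n_\ell:=R^\ell,\qquad \epsilon_\ell:=n_\ell^{-a},\qquad k_\ell:=\kappa N_\ell.$$

Let $\Gamma_\ell$ be the code of length $N_\ell$. Put $\pi_\ell:=2^{-|\text{label}|}$, $s_\ell:=|\text{label}|+\log N_\ell$, and $e_\ell:=\exp(-N_{\ell+1})$. Then $\pi_\ell\ge1/(2\ell^2)$ and $s_\ell=O(\ell)$.

We use only levels $\ell\ge\ell_0$. The constant $\ell_0$ is chosen so large that, for these levels, the codes exist, $k_\ell\ge\ell$, $N_{\ell+1}\ge2N_\ell$, $\max\{s_\ell,s_{\ell+1}\}\le n_\ell$, and

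$$\sum_{j\ge\ell}\epsilon_j\le\frac12,\qquad 16e_{\ell+1}\le e_\ell,\qquad 6\sum_{j\ge\ell}n_je_j\le\exp(-N_\ell),\qquad 10\sum_{j\ge\ell}n_j\exp(-N_j)<1.\tag{2}$$

We also require the numerical inequalities stated for large $\ell$ in the proof of Theorem 3. None of them depends on $\ell_0$.

The last ingredient is a nonempty **effectively closed set** $\mathcal R\subseteq\{0,1\}^{\mathbb N}$. This means that a machine lists forbidden strings, and $\mathcal R$ consists of the sequences with no forbidden prefix. Let $T_\ell$ be the set of strings of length $k_\ell$ with no prefix listed during the first $\ell$ steps of the machine. The strings listed by then have length at most $\ell$. Hence $T_\ell$ is nonempty, and truncation maps $T_{\ell+1}$ into $T_\ell$. The **default** $d_\ell$ is the lexicographically least element of $T_\ell$.

For $y\in\mathbb R^N$, we write $\|y\|:=N^{-1}\sum_u|y_u|$, whereas $\langle\cdot,\cdot\rangle$ is the ordinary inner product. Distinct codewords are more than $4\kappa$ apart in this norm.

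**Definition 1** (relay kernel)**.** Let $\mathbb X=\{-1,0,1\}$ and $B_t:=|X_t|$. If $B_{t-1}B_{t-2}\dots$ begins with the label of level $\ell$, the **pointer** $\alpha_\ell(t)\in\mathbb R^{N_\ell}$ is the standard basis vector indexed by the next $\log N_\ell$ bits. Otherwise, $\alpha_\ell(t):=0$. The following functions of the text are defined by recursion on $\ell\ge\ell_0$.

1. The **residual** is
$$D_\ell(t):=\begin{cases}X_t-B_t\sum_{\ell_0\le j<\ell}\epsilon_j\sigma_j(t)&\text{(positive relay)},\\ 2\cdot\mathbf 1\{X_t=-1\}-\epsilon_{\ell+1}B_t&\text{(sparse relay)}.\end{cases}$$

2. The **received vector** is
$$y_\ell(t):=\frac{2N_{\ell+1}}{\pi_{\ell+1}\epsilon_{\ell+1}n_\ell}\sum_{i=t-n_\ell}^{t-1}D_\ell(i)\,\alpha_{\ell+1}(i).$$

3. A string $w\in T_{\ell+1}$ is **accepted** if $\|y_\ell(t)-\Gamma_{\ell+1}(w)\|\le\kappa$. At most one string is accepted. The **reading** $r_\ell(t)$ is its prefix of length $k_\ell$, or $d_\ell$ if no string is accepted.

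4. The **message** $m_\ell(t)$ equals $r_\ell(t-2n_\ell)$ if $t-2n_\ell$ lies in an interval of $n_\ell$ consecutive integers on which $r_\ell$ is constant. Otherwise, $m_\ell(t):=d_\ell$.

5. The **signal** is $\sigma_\ell(t):=\langle\alpha_\ell(t),\Gamma_\ell(m_\ell(t))\rangle\in\{-1,0,1\}$.

The kernel gives probability $1/2$ to the symbol $0$, the probability

$$p(-1|X_{-\infty}^{t-1}):=\begin{cases}\frac14-\frac14\sum_{\ell\ge\ell_0}\epsilon_\ell\sigma_\ell(t)&\text{(positive relay)},\\[2pt] \frac14\sum_{\ell\ge\ell_0}\epsilon_\ell\big(|\sigma_\ell(t)|+\sigma_\ell(t)\big)&\text{(sparse relay)}\end{cases}\tag{3}$$

to the symbol $-1$, and the remaining probability to the symbol $1$.

We always have $m_\ell(t)\in T_\ell$. Under (1), each $B_t$ is a fair bit independent of the past. The labels ensure that a level is silent whenever it listens. In the positive relay, step 1 cancels the louder signals of the lower levels, so that two labels suffice and no logarithmic factor is lost. Step 4 suppresses short runs of readings, and it is this step that will exclude unwanted stationary laws.

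**Theorem 2.** *The message $m_\ell(t)$ is a function of $X_{t-5n_\ell}^{t-n_\ell}$ computable in time polynomial in $n_\ell$. Both relay kernels are efficient and satisfy $\operatorname{var}_n\le(5/n)^a$. All probabilities of the positive relay are at least $1/8$.*

## 5. Relay Processes

We first check that each level hears the next one. For a compatible process, let $I_\ell(t):=\{t-n_\ell,\dots,t-1\}$. For the blank-start process, let $I_\ell(t)$ consist of the positive elements of this set. Put

$$\bar y_\ell(t):=\frac1{n_\ell}\sum_{i\in I_\ell(t)}\Gamma_{\ell+1}(m_{\ell+1}(i)).$$

A **misreading** at $(\ell,t)$ is the event $\|y_\ell(t)-\bar y_\ell(t)\|>\kappa$.

**Theorem 3.** *For any compatible or blank-start process of a relay kernel, the conditional probability of a misreading at $(\ell,t)$ given $X_{-\infty}^{t-n_\ell-1}$ is at most $e_\ell$. If there is no misreading, then any accepted string equals $m_{\ell+1}(i)$ for some $i\in I_\ell(t)$.*

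Theorem 3 alone would allow the messages to fluctuate at all levels, each level inheriting its changes from the one above. We exclude this by counting. Apart from misreadings, the frequency of changes grows by a factor of at most $8$ when we descend one level. By step 4, however, the frequency at level $\ell$ is at most $2R^{-\ell}$. Since $R>8$, changes cannot be inherited from infinitely high levels. This leads to a complete classification.

**Theorem 4.** *Consider a relay kernel built from a nonempty effectively closed set $\mathcal R$.*

*(i) For every compatible process, the bitwise limit $Z:=\lim_{\ell\to\infty}m_\ell(t)$ almost surely exists, does not depend on $t$, and belongs to $\mathcal R$. Moreover,*

$$P\big(m_\ell(t)\ne Z_1^{k_\ell}\big)\le\exp(-N_\ell),\qquad\ell\ge\ell_0.\tag{4}$$

*(ii) For each $z\in\mathcal R$, exactly one compatible law $P_z$ satisfies $Z=z$ almost surely. The laws $P_z$ are exactly the ergodic compatible laws.*

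We can also identify the law that the kernel selects when it is simply run.

**Theorem 5.** *Let $\zeta$ be the lexicographically least element of $\mathcal R$. For the blank-start process of a relay kernel, almost surely,*

$$\lim_{M\to\infty}\frac1M\sum_{t=1}^M\mathbf 1\{X_{t+1}^{t+|w|}=w\}=P_\zeta(X_1^{|w|}=w)\quad\text{for all }w\in\mathbb X^*.$$

*For the positive relay, the same holds after any finite prompt.*

## 6. Perigraphic Processes

Let $\Omega$ be the binary expansion of **Chaitin's halting probability** [18]. It is algorithmically random, say with constant $c_\Omega$. As a real number, it is the limit of a computable increasing sequence of rationals. Put

$$\mathcal R_\Omega:=\{z: z\ge\Omega\text{ lexicographically, and }K(z_1^k)\ge k-c_\Omega\text{ for all }k\}.$$

This set is effectively closed: we forbid a string $w$ as soon as we discover that $K(w)<|w|-c_\Omega$ or that $0.w+2^{-|w|}<0.\Omega$. Its least element is $\Omega$.

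The extractor is the same for all laws of the kernel. Given $x_1^n$, it takes the largest $\ell\ge\ell_0$ with $5n_\ell\le n$ and computes $m_\ell(n+1)$. Then $g(k,x_1^n)$ is the $k$th bit of this message, or $2$ if the level or the bit does not exist.

**Theorem 6.** *Consider a relay kernel built from $\mathcal R_\Omega$. Put $\varphi(n):=n^{1-2a}$ for the positive relay and $\varphi(n):=n^{1-a}/\log^5n$ for the sparse relay.*

*(i) Every ergodic compatible law $P_z$ is perigraphic, with $\beta^+=\beta$. There is $c>0$ such that, for all sufficiently large $n$ and all $z\in\mathcal R_\Omega$,*

$$P_z\big(U_n^{g,z}>c\,\varphi(n)\big)\ge1-\exp(-c\,\varphi(n)).$$

*For the positive relay, $\mathbf E U_n^{g,z}=\Theta(n^{1-2a})$.*

*(ii) Every compatible process, ergodic or not, satisfies the Hilberg condition, with $\gamma_K=\beta_K=\beta$ almost surely.*

*(iii) No compatible process is computable.*

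*(iv) The relative frequencies in the blank-start process converge almost surely to $P_\Omega$.*

Thus, for rational $a$ in the stated ranges, Theorem 1 is tight up to a constant factor for positive kernels and up to a factor $\log^5n$ for general kernels. Neither of the thresholds $a=1/2$ and $a=1$ can be lowered.

## 7. Discussion

### 7.1. Does Perigraphicness Exclude a Finite Theory of Language?

It does not exclude a finite rule for the next symbol. Theorem 6 gives a fixed program, with no training and no oracle, under which perigraphicness is unavoidable. As argued in [1], an agent predicting such a process needs a growing memory. In our example, that memory is the context, and the facts persist only because the text keeps restating them.

What perigraphicness does exclude is the combination of finite parametrization and fast fading. Compression experiments suggest an upper estimate of about $0.8$ for the Hilberg exponent of natural language [19]. If this were the true value of $\beta_K$, then no finitely parametrized positive kernel with $a>0.1$ could be an exact model of language.

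### 7.2. Why Does the Generated Text Not Compute $\Omega$?

Fix a large $n$. In the long run, almost all windows of length $n$ written by the positive relay state about $cn^{1-2a}$ initial bits of $\Omega$ correctly. However, Theorem 5 gives no computable rate of convergence. A reader cannot tell when the text has stopped revising a given fact. In the terms of [1], the subjective law of this text is computable, while its objective law is a single uncomputable perigraphic law.

### 7.3. What Remains Open?

We have not determined the best constant for positive kernels or the correct logarithmic factor for general kernels. Our construction also uses a third symbol to obtain fair bits, and we have not treated the binary alphabet. Finally, relay kernels are designed by hand. We do not know whether trained predictors can sustain facts by a similar mechanism.

## 8. Conclusions

The semantic refutation of finite-state models extends to finitely parametrized kernels with variations $O(n^{-1})$, and to positive ones with variations $O(n^{-1/2})$. It fails at every slower power-law rate. At such rates, one efficient program can force all of its ergodic stationary laws to be perigraphic, and for rational $a$ it can do so with the largest exponent that the rate permits.

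## Appendix A. Proofs

We use two concentration inequalities.

- **Freedman's inequality** [20]: if martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $x>0$ with probability at most $\exp(-x^2/(2v+2bx))$.
- **McDiarmid's inequality** [21]: if a function of at most $n$ independent variables changes by at most $b$ when one variable is changed, then it exceeds its mean by more than $x>0$ with probability at most $\exp(-2x^2/(nb^2))$.

The following facts are standard. The empirical measures of a sequence in $\mathbb X^{\mathbb Z}$ are the averages of the point masses at its first $M$ shifts.

**Lemma A1.** *Let $p$ be a continuous kernel. If a process obeys (1) for $t\ge1$, then almost surely all weak limit points of its empirical measures are compatible with $p$. Almost all ergodic components of a compatible law are compatible. If kernels $p^L$ converge uniformly to $p$ and $P^L$ is compatible with $p^L$, then every weak limit point of $(P^L)$ is compatible with $p$.*

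**Proof.** A stationary law is compatible if and only if it gives mean zero to each of the countably many continuous functions

$$\mathbf 1\{X_{-|w|}^{-1}=w\}\big(\mathbf 1\{X_0=x\}-p(x|X_{-\infty}^{-1})\big).$$

This gives the last claim. Under (1), the shifts of each function are bounded martingale differences, so their averages tend to zero almost surely. Limit points of empirical measures are stationary, which gives the first claim. The second follows because the empirical measures of a stationary process converge almost surely to its ergodic component. □

**Proof of Theorem 1.** Fix $n\ge2$. A program of length $O(\log n)$ computes rational numbers $\tilde p(x|w)$ within $1/n$ of $p(x|\dots00w)$ for all $|w|<n$. Indeed, by Hölder continuity it needs only $O(\log n)$ digits of the parameter. Using an approximation of $a$ to accuracy $1/n$, such a program also computes rationals $v_k$, $0\le k<n$, with

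$$\operatorname{var}_k+1/n<v_k\le C(k+1)^{-a}+C/n,$$

where $C$ does not depend on $n$. Let $q(x|w)$ be the distribution proportional to $\tilde p(x|w)+v_{|w|}$, and put $Q(x_1^n):=\prod_{t=1}^nq(x_t|x_1^{t-1})$.

For any past ending with $w$, where $|w|=k$, we have $p\le\tilde p+v_k\le p+2v_k$. Hence $p/q\le1+2|\mathbb X|v_k$ and $|p-q|=O(v_k)$. The Kullback–Leibler divergence of $p$ from $q$ is therefore $O(v_k)$. If $p$ is positive, then $q$ is bounded away from zero, and the $\chi^2$ bound improves this to $O(v_k^2)$. Summing over positions gives

$$\mathbf E[-\log Q(X_1^n)]-nh=O(n^\beta+\log n).\tag{A1}$$

The first claim follows from the Shannon–Fano bound $K(x_1^n)\le-\log Q(x_1^n)+O(\log n)$.

Now regard $U=U_n^{g,z}$ as a function on $\mathbb X^n$. For $u\ge1$, apply the Shannon–Fano bound to the distribution of $(g(1,x),\dots,g(u,x))$ under $Q$. This yields

$$u-c\le K(z_1^u)\le-\log Q(U>u)+2\log u+O(\log n).$$

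Thus $Q(U>u)\le u^22^{-u}n^{O(1)}$, and so $\sum_xQ(x)2^{U(x)/2}\le n^{O(1)}$. By Jensen's inequality,

$$\tfrac12\mathbf E U-\mathbf E[-\log Q(X_1^n)]+H(X_1^n)=\mathbf E\log\frac{Q(X_1^n)2^{U/2}}{P(X_1^n)}\le O(\log n).$$

Since $H(X_1^n)\ge nh$, the second claim follows from (A1). □

**Proof of Theorem 2.** We proceed by induction on $\ell$. Since $5n_{\ell-1}\le n_\ell$ and $s_{\ell+1}\le n_\ell$, the reading $r_\ell(s)$ is a function of $X_{s-2n_\ell}^{s-1}$. The message $m_\ell(t)$ depends only on readings at times $t-3n_\ell<s<t-n_\ell$. This proves the claim about its range.

To compute $m_\ell(t)$, we tabulate the $O(\ell n_\ell)$ relevant readings, level by level. Each received vector is computed exactly in rational arithmetic. If $w$ is accepted, then the sign vector of the received vector differs from the codeword of $w$ in at most a fraction $\kappa$ of positions. Hence we can run the decoder and test its output. Membership in $T_{\ell+1}$ is easy to check, and $d_\ell$ is found by searching $2^\ell\le n_\ell$ prefixes and appending zeros. The total time is polynomial in $n_\ell$.

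The contribution of level $\ell$ to (3) depends on the last $5n_\ell$ symbols and ranges over an interval of length $\epsilon_\ell/2$. Therefore

$$\operatorname{var}_n\le\frac12\sum_{\ell:\,5n_\ell>n}\epsilon_\ell\le(5/n)^a.$$

For accuracy $1/n$, it suffices to use levels with $n_\ell\le(2n)^{1/a}$, so the kernel is efficient. The bound $1/8$ follows from (2). □

**Proof of Theorem 3.** Write $n=n_\ell$ and $I=I_\ell(t)$, and let $N,\epsilon,\pi,s,\alpha,\sigma,\Gamma$ refer to level $\ell+1$. Residuals vanish at blank symbols, so the sum defining $y_\ell(t)$ may be restricted to $I$. If $I$ is empty, then $y_\ell(t)=\bar y_\ell(t)=0$ and nothing is accepted.

Otherwise, condition on the symbols preceding $I$. By Theorem 2, this fixes all codewords $c_i:=\Gamma(m_{\ell+1}(i))$ for $i\in I$. The bits $(B_i)_{i\in I}$ remain independent and fair.

Fix $\phi\in\{-1,1\}^N$. Put $f_i:=\langle\phi,\alpha(i)\rangle$ and $\mu_i:=\mathbf E[D_\ell(i)|X_{-\infty}^{i-1}]$. Both are functions of the symbols before time $i$. We have $N^{-1}\langle\phi,y_\ell(t)-\bar y_\ell(t)\rangle=S_1+S_2+S_3$, where

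$$S_1:=\frac2{\pi\epsilon n}\sum_{i\in I}f_i\,(D_\ell(i)-\mu_i),\qquad S_2:=\frac2{\pi\epsilon n}\sum_{i\in I}f_i\Big(\mu_i-\frac\epsilon2\sigma(i)\Big),$$

$$S_3:=\frac1{\pi n}\sum_{i\in I}\Big(f_i\sigma(i)-\frac\pi N\langle\phi,c_i\rangle\Big).$$

*The term $S_2$.* Suppose that $f_i\ne0$. In the positive relay, this implies $\sigma_\ell(i)=0$, so $\mu_i=\frac12\sum_{j\ge\ell+1}\epsilon_j\sigma_j(i)$. Since $\pi=1/2$, we obtain $|S_2|\le2/(R^a-1)\le\kappa/3$. In the sparse relay, all other levels are silent because the labels are prefix-free. Then $\mu_i=\epsilon\sigma(i)/2$, and $S_2=0$.

*The term $S_1$.* Put $\nu:=1$ for the positive relay and $\nu:=\epsilon$ for the sparse relay. The martingale differences $f_i(D_\ell(i)-\mu_i)$ are bounded by $3$ and have conditional variances at most $3\nu$. In the positive case, this follows from $|D_\ell(i)|\le3/2$. In the sparse case, $D_\ell(i)^2\le4\cdot\mathbf 1\{X_i=-1\}+\epsilon^2$, and the symbol $-1$ has probability at most $\epsilon/2$ when $f_i\ne0$.

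Apply Freedman's inequality with $x=\kappa\pi\epsilon n/6$ and $v=3\nu n\ge3x$. It gives

$$P(S_1>\kappa/3)\le\exp\Big(-\frac{\kappa^2\pi^2\epsilon^2n}{432\nu}\Big)\le\exp(-3N).$$

For the positive relay, the last inequality holds because $\kappa^2\pi^2\epsilon^2n=2^{11}N$. For the sparse relay, it holds for large $\ell$ because $\pi^2\epsilon n\ge(\ell+1)N/(4R)$.

*The term $S_3$.* The sum is a function of $(B_i)_{i\in I}$, and changing one bit changes it by at most $2s$. All summands except the first $s$ have mean zero. Hence the mean of the sum is at most $2s$, which is at most $\kappa\pi n/6$ for large $\ell$. By McDiarmid's inequality,

$$P(S_3>\kappa/3)\le\exp\Big(-\frac{\kappa^2\pi^2n}{72s^2}\Big)\le\exp(-3N)$$

for large $\ell$, since $N\le(Rn)^\beta$, $\beta<1$, and $s/\pi=O(\ell^3)$.

We have $\|y\|=\max_\phi N^{-1}\langle\phi,y\rangle$. A union bound over $\phi$ therefore bounds the probability of a misreading by $2^{N+1}\exp(-3N)\le\exp(-N)=e_\ell$.

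Finally, suppose that there is no misreading and that $w$ is accepted. Then $\|\Gamma(w)-\bar y_\ell(t)\|\le2\kappa$. If $w$ differed from every $m_{\ell+1}(i)$, $i\in I$, we would have $N^{-1}\langle\Gamma(w),c_i\rangle\le1-4\kappa$ for all these $i$. Since $|I|\le n$ and $\kappa\le1/4$, the same bound would hold with $\bar y_\ell(t)$ in place of $c_i$. This would give $\|\Gamma(w)-\bar y_\ell(t)\|\ge4\kappa$, a contradiction. □

**Proof of Theorem 4.** *Part (i).* Put $\rho_\ell:=P(m_\ell(0)\ne m_\ell(1))$. Call a maximal interval of constancy of $r_\ell$ *long* if it has at least $n_\ell$ elements. If $m_\ell(t)\ne m_\ell(t+1)$, then a long interval ends at $t-2n_\ell$ or begins at $t+1-2n_\ell$. Right endpoints of long intervals are at least $n_\ell$ apart, and so are left endpoints. Thus at most two times $t\in[0,n_\ell)$ satisfy $m_\ell(t)\ne m_\ell(t+1)$. By stationarity,

$$\rho_\ell\le2/n_\ell.\tag{A2}$$

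Let $G_\ell$ be the event that $m_{\ell+1}$ is constant on $[-4n_\ell,0]$ and that there is no misreading at $(\ell,s)$ for $-3n_\ell<s<0$. By Theorem 3,

$$P(G_\ell^c)\le4n_\ell\rho_{\ell+1}+3n_\ell e_\ell.\tag{A3}$$

On $G_\ell$, the string $m_{\ell+1}(0)$ is accepted at all these times $s$. Consequently, for every $t\in[0,n_\ell]$, the message $m_\ell(t)$ is the prefix of $m_{\ell+1}(0)$ of length $k_\ell$.

The number of changes of $m_\ell$ on $[0,n_\ell]$ is thus zero on $G_\ell$ and at most two elsewhere. Taking expectations gives $n_\ell\rho_\ell\le2P(G_\ell^c)$, and hence

$$\rho_\ell\le8\rho_{\ell+1}+6e_\ell.$$

By (A2) and $R>8$, we have $8^j\rho_{\ell+j}\to0$ as $j\to\infty$. Iterating and using (2), we obtain

$$\rho_\ell\le6\sum_{j\ge0}8^je_{\ell+j}\le12e_\ell.$$

Now (A3) and (2) give $P(G_\ell^c)\le6n_\ell e_\ell$. Hence, with probability at least $1-\exp(-N_\ell)$, the message $m_j(0)$ is a prefix of $m_{j+1}(0)$ for all $j\ge\ell$. This proves the existence of $Z$ and the bound (4) at time $0$. Since $\sum_\ell\rho_\ell<\infty$, the Borel–Cantelli lemma and stationarity show that the limit is the same at all times. Finally, $Z_1^{k_\ell}\in T_\ell$ for all large $\ell$, so $Z\in\mathcal R$.

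*Existence in part (ii).* Fix $z\in\mathcal R$. Let $p^L$ be the kernel obtained by replacing $m_\ell(t)$ with the constant $z_1^{k_\ell}\in T_\ell$ for all $\ell>L$. This does not change the functions $m_\ell$ for $\ell\le L$. The kernel $p^L$ is continuous, so it has a compatible law $P^L$ by Lemma A1.

The proofs of Theorem 3 and of part (i) apply to levels $\ell\le L$, with $\rho_{L+1}=0$. They give

$$P^L\big(m_\ell(0)\ne z_1^{k_\ell}\big)\le\exp(-N_\ell),\qquad\ell_0\le\ell\le L.$$

Since $p^L\to p$ uniformly, any weak limit point of $(P^L)$ is compatible with $p$. It satisfies these bounds for all $\ell$, because each event depends on finitely many symbols. Hence it has $Z=z$ almost surely.

*Uniqueness in part (ii).* Let $P$ and $P'$ be ergodic compatible laws with $Z=z$. Under both, $(B_t)_{t\le0}$ is a sequence of independent fair bits. We may therefore couple their pasts so that these bits coincide. Continue both texts according to (1), using a common uniform random number at each time. The resulting texts $X$ and $X'$ have laws $P$ and $P'$, and they emit the same symbol whenever their conditional distributions agree.

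By (4) and (2), with positive probability both texts satisfy

$$m_\ell(t)=z_1^{k_\ell}\qquad\text{for all }\ell\ge\ell_0\text{ and }1\le t\le5n_\ell.$$

On this event, we show by induction that $X_t=X'_t$ for all $t\ge1$. Suppose that the texts agree at times $1,\dots,t-1$. Then all their pointers at time $t$ agree. Messages with $t\le5n_\ell$ agree by the choice of the event, and messages with $t>5n_\ell$ agree by Theorem 2. Thus the conditional distributions agree, and $X_t=X'_t$.

The two texts therefore have the same limiting frequencies with positive probability. By ergodicity, $P=P'$. Lemma A1 now shows that all ergodic components of any compatible law with $Z=z$ coincide, so that law is unique and ergodic. Conversely, the shift-invariant variable $Z$ is almost surely constant under every ergodic compatible law. □

**Proof of Theorem 5.** Every limit point of the sequences $d_\ell00\dots$ belongs to $\mathcal R$ and is lexicographically at most $\zeta$. Hence these sequences converge to $\zeta$. Fix $k$, and take $\ell$ so large that $d_j$ begins with $\zeta_1^k$ for all $j\ge\ell$. Call a message *wrong* if it does not begin with $\zeta_1^k$.

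Suppose that $m_j(t)$ is wrong, where $j\ge\ell$. Then it is not the default, so it is a prefix of a string accepted at time $t-2n_j$. By Theorem 3, either there is a misreading at $(j,t-2n_j)$, or $m_{j+1}(t')$ is wrong for some $t'\ge1$ with $t-3n_j\le t'<t$. Positive times cannot decrease forever. Thus, if $m_\ell(t)$ is wrong, there is a misreading at some $(j,s)$ with $j\ge\ell$, $s\ge1$, and $1\le t-s\le4n_j$. Writing $F_{j,s}$ for the indicator of this misreading, we obtain

$$W_M:=\#\{1\le t\le M:m_\ell(t)\text{ is wrong}\}\le4\sum_{j\ge\ell}n_j\sum_{s=1}^MF_{j,s}.$$

Put $\Delta_{j,s}:=F_{j,s}-\mathbf E[F_{j,s}|X_{-\infty}^{s-n_j-1}]$. By Theorem 3, $F_{j,s}\le e_j+\Delta_{j,s}$ and $\mathbf E\Delta_{j,s}^2\le e_j$. Moreover, $\Delta_{j,s}$ and $\Delta_{j,s'}$ are orthogonal if $|s-s'|\ge n_j$. Hence

$$\mathbf E\sum_{j\ge\ell}n_j\Big|\sum_{s=1}^M\Delta_{j,s}\Big|\le\sum_{j\ge\ell}n_j\sqrt{2n_je_jM}=O(\sqrt M).$$

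By the Markov inequality and the Borel–Cantelli lemma, the quantity under the expectation is almost surely $o(M)$ along powers of two. Since $W_M$ is nondecreasing,

$$\limsup_{M\to\infty}\frac{W_M}M\le8\sum_{j\ge\ell}n_je_j\le2\exp(-N_\ell)\quad\text{almost surely}.\tag{A4}$$

Fix a realization for which (A4) holds for all admissible pairs $k,\ell$ and for which the conclusion of Lemma A1 holds. Let $\tilde P$ be a limit point of its empirical measures. Then $\tilde P$ is compatible. The event that $m_\ell(0)$ is wrong depends on finitely many symbols, so (A4) and (4) give

$$\tilde P(Z_1^k\ne\zeta_1^k)\le3\exp(-N_\ell).$$

Letting $\ell\to\infty$ and then $k\to\infty$, we obtain $\tilde P(Z=\zeta)=1$. By Theorem 4, $\tilde P=P_\zeta$. The empirical measures have only this limit point, so they converge to it.

For the positive relay, every finite prompt has positive probability under the blank-start process. Conditioning on the prompt preserves almost sure statements. □

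**Proof of Theorem 6.** Let $\ell$ be the level used by the extractor on a sample of length $n$. Since $n/(5R)<n_\ell\le n$, we have $N_\ell\ge k_\ell\ge c\,\varphi(n)$ for some $c>0$ and all large $n$.

*(i)* Under $P_z$, the extractor returns $z_1^{k_\ell}$ with probability at least $1-\exp(-N_\ell)$, by (4). This is the stated bound. Since $z$ is algorithmically random, $\beta^+\ge\beta$. Theorems 1 and 2 give the matching upper bounds.

*(ii)* The error probabilities $\exp(-c\,\varphi(n))$ are summable. Hence, under any compatible law, almost surely and for all large $n$, the extractor computes the same string $Z_1^{k_\ell}$ from $X_{-n+1}^0$ and from $X_1^n$. The data-processing inequality for algorithmic mutual information [15] states that $J(f(u);w)\le J(u;w)+O(1)$ for a fixed computable $f$. Applying it to both blocks and using $Z\in\mathcal R_\Omega$, we obtain

$$J(X_{-n+1}^0;X_1^n)\ge K(Z_1^{k_\ell})-O(1)\ge c\,\varphi(n)-O(1).$$

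Therefore $\beta\le\gamma_K\le\beta_K\le\beta$ almost surely, where the last inequality is Theorem 1.

*(iii)* Suppose that a compatible law $P$ is computable. By (4) and Theorem 2, the probabilities $P(Z_1^{|w|}=w)$ are computable uniformly in $w$. Given a string of positive probability, we can then find a one-bit extension of positive probability by approximating the probabilities of both extensions. Iterating produces a computable sequence in the support of $Z$. This support lies in the closed set $\mathcal R_\Omega$, which contains no computable sequence. We have reached a contradiction.

*(iv)* This is Theorem 5 with $\zeta=\Omega$. □

## References

1. Dębowski, Ł. A Refutation of Finite-State Language Models through Zipf's Law for Factual Knowledge. *Entropy* **2021**, *23*, 1148.
2. Dębowski, Ł. Is Natural Language a Perigraphic Process? The Theorem about Facts and Words Revisited. *Entropy* **2018**, *20*, 85.
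3. Dębowski, Ł. From Zipf's Law to Neural Scaling through Heaps' Law and Hilberg's Hypothesis. arXiv:2512.13491.
4. Doeblin, W.; Fortet, R. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* **1937**, *65*, 132–148.
5. Keane, M. Strongly mixing $g$-measures. *Invent. Math.* **1972**, *16*, 309–324.
6. Johansson, A.; Öberg, A. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math. Res. Lett.* **2003**, *10*, 587–601.
7. Bramson, M.; Kalikow, S. Nonuniqueness in $g$-functions. *Israel J. Math.* **1993**, *84*, 153–160.
8. Berger, N.; Hoffman, C.; Sidoravicius, V. Nonuniqueness for specifications in $\ell^{2+\epsilon}$. arXiv:math/0312344.
9. Berger, N.; Conache, D.; Johansson, A.; Öberg, A. Doeblin measures: Uniqueness and mixing properties. arXiv:2303.13891.
10. Galatolo, S.; Hoyrup, M.; Rojas, C. Dynamics and abstract computability: Computing invariant measures. arXiv:0903.2385.
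11. Binder, I.; He, Q.; Li, Z.; Zhang, Y. On computability of equilibrium states. arXiv:2311.09374.
12. Durand, B.; Levin, L.A.; Shen, A. Complex tilings. *J. Symb. Log.* **2008**, *73*, 593–613.
13. Hellouin de Menibus, B.; Sablik, M. Characterization of sets of limit measures of a cellular automaton iterated on a random configuration. *Ergod. Theory Dyn. Syst.* **2018**, *38*, 601–650.
14. Gács, P. Reliable cellular automata with self-organization. *J. Stat. Phys.* **2001**, *103*, 45–267.
15. Li, M.; Vitányi, P.M.B. *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed.; Springer: New York, NY, USA, 2008.
16. Dębowski, Ł. Hilberg Exponents: New Measures of Long Memory in the Process. *IEEE Trans. Inf. Theory* **2015**, *61*, 5716–5726.
17. Justesen, J. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory* **1972**, *18*, 652–656.
18. Chaitin, G.J. A theory of program size formally identical to information theory. *J. ACM* **1975**, *22*, 329–340.
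19. Takahira, R.; Tanaka-Ishii, K.; Dębowski, Ł. Entropy Rate Estimates for Natural Language—A New Extrapolation of Compressed Large-Scale Corpora. *Entropy* **2016**, *18*, 364.
20. Freedman, D.A. On tail probabilities for martingales. *Ann. Probab.* **1975**, *3*, 100–118.
21. McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics, 1989*; Cambridge University Press: Cambridge, UK, 1989; pp. 148–188.
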